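\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bt}{\mathcal{T}}
\newcommand{\nil}{\langle\,\rangle}
\newcommand{\lst}[1]{\langle #1 \rangle}
\newcommand{\head}{\mathtt{head}}
\newcommand{\tail}{\mathtt{tail}}
\newcommand{\cons}{\mathtt{cons}}
\newcommand{\conc}{\mathtt{conc}}
\newcommand{\Cond}{\mathtt{Cond}}
\newcommand{\Rec}{\mathtt{Rec}}
\newcommand{\setf}{\mathtt{set}}
\newcommand{\nm}[1]{\mathit{#1}}

\begin{document}

\title{A Short Proof that Termination of Transactions over Semantic Document Models is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Mantsivoda and Ponomaryov proved that it is undecidable whether a queue of instructions over a document model terminates with respect to a document theory. We give a shorter proof, directly from the halting problem. A trigger that rewrites its own field iterates a function on lists, and a step of a Turing machine is such a function. The proof needs one fixed theory, one instruction in the queue, and one document with a single field, whose values are lists of unbounded size. By a separate reduction from the Post correspondence problem, we show that termination on all inputs is undecidable, even for theories with a single trigger rule.
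\end{abstract}

\section{Introduction}

Document Modeling \cite{MM} describes a business process by the forms of its documents and by the transactions that create and change them. Mantsivoda and Ponomaryov \cite{MP19,MP20} formalized this approach in Semantic Modeling \cite{EGS}, a first-order language of nested lists. In their formalization, executing an instruction may put further instructions into a queue, and the resulting process, called the chase, need not stop. The main result of \cite{MP20}, its Theorem~1, says that it is undecidable whether the chase stops on a given input. The analogous question for active databases was studied earlier by Bailey, Dong, and Ramamohanarao \cite{BDR}.

The proof in \cite{MP20}, which is the only one we know, spreads the tape of a Turing machine over the model, with one document per cell. A move of the machine becomes three to five instructions addressed to neighbouring documents. The left end of the tape needs a case of its own, a move to the right may have to create a document, and the first cells have to be built by an initial queue.

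This paper removes that bookkeeping. A trigger receives the value just written to a field and may compute the next value from it, so the whole configuration of the machine can be passed along as one value. We keep the two halves of the tape in two lists and take the empty list as the blank symbol. Since the head and the tail of the empty list are empty, the tape has no ends to take care of. One move is then one chase step. The proof consists of Lemma~\ref{Lem:Iteration} and Theorem~\ref{Thm:Main}. It gives undecidability for a fixed theory and a fixed one-document model, and the only result it assumes is the undecidability of the halting problem. The field holds lists of unbounded size, as the definitions in \cite{MP20} allow. As a complement, Theorem~\ref{Thm:AllInputs} uses the Post correspondence problem to treat theories with a single rule and termination on all inputs.

The programming devices are not new. Representing a tape by two stacks is classical \cite{HU} and is an instance of Huet's zipper \cite{Huet}, and padding the stacks implicitly with blanks is folklore. Huet and Lankford \cite{HL} simulated machines by rewrite rules to show that termination of term rewriting is undecidable. Post's problem has also been used for termination questions, for example in \cite{Plump}, and one-rule undecidability is known for Horn clauses \cite{DLR}. Our contribution is the observation that these devices fit into a single field trigger.

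\section{Preliminaries}

We recall the part of the formalism of \cite{MP20} that is needed below. Auxiliary functions, such as document lookup, ID allocation, and filters, are taken with the meaning stated for them there.

\subsection{Lists}

Lists are finite and may contain other lists and urelements. The empty list is $\nil$. The function $\cons(y,a)$ appends $a$ to $y$ as the \emph{last} element, $\conc$ is concatenation, and
\[
\head(\cons(y,a))=a,\quad \tail(\cons(y,a))=y,\quad \head(\nil)=\tail(\nil)=\nil .
\]
These functions are regarded as total. Their values on an urelement given in place of a list will play no role. A \emph{standard term} is built from variables and constant lists by these four functions. In particular, $\lst{t_1,\ldots,t_k}$ abbreviates $\cons(\ldots\cons(\nil,t_1)\ldots,t_k)$. The \emph{numeral} $\bar n$ is the list of $n$ empty lists.

For $j\geqslant 0$, we write $y[j]$ for the standard term $\head(\tail^j(y))$. Thus $y[0],y[1],\ldots$ are the elements of $y$ from last to first, followed by $\nil$ forever. For every list $y$, including the empty one,
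\begin{equation}\label{Eq:Stack}
\cons(y,a)[0]=a,\qquad \cons(y,a)[j+1]=y[j],\qquad \tail(y)[j]=y[j+1].
\end{equation}

\subsection{Models, Queues, and the Chase}

A field named $f$ with value $v$ is the list $\cons(v,f)$, and a \emph{document} is a list of fields. A \emph{model} is a list of document versions $\lst{\nm{sit},\nm{form},\nm{doc},\nm{id}}$, where $\nm{id}$ is a numeral and $\nm{sit}$ is a history, which we never use. The term $\mathrm{Form}(\nm{GetDocByID}(\nm{id},\nm{model}))$ gives the form of the last version with this ID. A \emph{queue} is a list of instructions.

A \emph{document theory} declares names of forms, fields, filters, and transactions. It gives each field a cardinality and a default value, and it defines two \emph{daemons}, $\nm{SetFieldTrigger}$ and $\nm{ExecTrans}$. Its $\nm{Update}$ axiom determines the \emph{chase step} $\lst{\nm{model},\nm{queue}}\mapsto\lst{\nm{model}',\nm{queue}'}$, which executes the instruction $\head(\nm{queue})$. There are three kinds of instructions.
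\begin{itemize}
\item $\lst{v,f,\nm{id},\nm{SetField}}$ can be executed if document $\nm{id}$ exists and has the field $f$, and the list $v$ meets the cardinality of $f$. It appends a new version of this document, with the same form and ID and with $f$ set to $v$. The new queue is $\nm{SetFieldTrigger}(\nm{id},f,v,\tail(\nm{queue}),\nm{model})$.
\item $\lst{\nm{form},\nm{CreateDoc}}$ adds a blank document of the given form with the next ID, starting from $\bar 1$. The new queue is $\tail(\nm{queue})$.
\item $\lst{\nm{params},\nm{id},\nm{name}}$, a transaction, leaves the model unchanged. The new queue is $\nm{ExecTrans}(\nm{name},\nm{id},\nm{params},\tail(\nm{queue}),\nm{model})$.
\end{itemize}
An instruction that cannot be executed empties the queue. An \emph{input} is a pair of a model and a non-empty queue. It has a \emph{terminating chase sequence} if finitely many steps lead from it to a pair whose queue is empty.

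\section{Document Theories}

A \emph{rule} is a pair $(\varphi,t)$ in one list variable $x$. Its \emph{guard} $\varphi$ is a Boolean combination of equalities between standard terms, and $t$ is a standard term whose values are non-empty lists. A finite sequence $P$ of rules $(\varphi_1,t_1),\ldots,(\varphi_n,t_n)$ defines a partial function on lists: $F_P(v)=t_i(v)$ for the least $i$ such that $\varphi_i(v)$ holds, and $F_P(v)$ is undefined if there is no such $i$. The \emph{orbit} of $v$ is the sequence $v,F_P(v),F_P(F_P(v)),\ldots$, continued for as long as it is defined.

\begin{definition}[Theory of a Sequence of Rules]
The theory $\bt_P$ has one form $D$ with one field $f$, of cardinality ``one or more'' and with default value $\lst{\nil}$. It has no filters and no transaction names, and $\nm{ExecTrans}$ returns its queue unchanged. Its trigger is
\begin{multline*}
\nm{SetFieldTrigger}(\nm{docID},\nm{fName},x,\nm{queue},\nm{model})\equiv\\
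\Cond[\theta_1,e_1]\ldots[\theta_n,e_n][\nm{queue}],
\end{multline*}
where
\begin{align*}
\theta_i&\equiv \mathrm{Form}(\nm{GetDocByID}(\nm{docID},\nm{model}))=D\ \wedge\ \nm{fName}=f\ \wedge\ \varphi_i(x),\\
e_i&\equiv \conc(\nm{queue},\ \lst{\lst{t_i(x),f,\nm{docID},\nm{SetField}}}).
\end{align*}
\end{definition}

Here the $\Cond$-term has the value $e_i$ for the first true $\theta_i$, and the value $\nm{queue}$ if none is true. In the terminology of \cite[Sect.~3.3]{MP20}, standard terms are document terms, each $\theta_i$ is a $(D,f)$-condition, and each $e_i$ extends the queue by one $(D,f)$-instruction. Hence $\bt_P$ is a document theory.

Let $m_0=\lst{\lst{\nil,D,\lst{\lst{\nil,f}},\bar 1}}$ be the model with one blank document, and write $\setf(v)$ for the instruction $\lst{v,f,\bar 1,\nm{SetField}}$.

\begin{lemma}[A Trigger Iterates its Rules]\label{Lem:Iteration}
For a non-empty list $v$, the input $\lst{m_0,\lst{\setf(v)}}$ has a terminating chase sequence wrt $\bt_P$ iff the orbit of $v$ under $F_P$ is finite.
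\end{lemma}
\begin{proof}
Let $m$ be any model in which document $\bar 1$ has the form $D$ and the single field $f$. Since $v$ is non-empty, $\setf(v)$ can be executed over $m$, and the resulting model $m'$ has the same property. The trigger is called with the empty queue, and its condition $\theta_i$ reduces to $\varphi_i(v)$. Therefore
\[
\lst{m,\lst{\setf(v)}}\ \mapsto\
\begin{cases}
\lst{m',\lst{\setf(F_P(v))}} & \text{if $F_P(v)$ is defined,}\\
\lst{m',\nil} & \text{otherwise.}
\end{cases}
\]
As $F_P(v)$ is again non-empty, the chase follows the orbit of $v$ and stops exactly when the orbit does. \qed
\end{proof}

\section{Termination of Transactions}

\begin{theorem}[Undecidability of Termination]\label{Thm:Main}
It is undecidable whether an input $\lst{\nm{model},\nm{queue}}$ has a terminating chase sequence wrt a document theory. This holds already for one fixed theory $\bt_P$, the model $m_0$, and queues with one instruction.
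\end{theorem}
\begin{proof}
Let $M$ be a Turing machine with a two-way infinite tape, states $Q$, initial state $q_0$, alphabet $A$, and a partial transition function $\delta$ from $Q\times A$ to $Q\times A\times\{-1,1\}$. It halts when $\delta$ is undefined. The input word is written immediately to the right of the scanned cell on an otherwise blank tape. Fix $M$ so that it is undecidable whether $M$ halts on a given word; a universal machine will do \cite{HU}. Identify states and symbols with numerals, so that the blank is $\bar 0=\nil$.

Let $l,r$ be lists of symbols, $a\in A$, and $q\in Q$. The list $\lst{l,r,a,q}$ \emph{represents} the configuration with state $q$ and scanned symbol $a$ in which the tape reads $l[0],l[1],\ldots$ to the left of the scanned cell and $r[0],r[1],\ldots$ to the right of it. Both sequences are read outwards.

For each transition $\delta(q,a)=(q',a',d)$, let $P$ contain the rule with the guard $x[0]=q\wedge x[1]=a$ and the term
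\begin{align*}
&\lst{\ \cons(x[3],a'),\ \ \tail(x[2]),\ \ \head(x[2]),\ \ q'\ } &&\text{if } d=1,\\
&\lst{\ \tail(x[3]),\ \ \cons(x[2],a'),\ \ \head(x[3]),\ \ q'\ } &&\text{if } d=-1.
\end{align*}

Suppose that $v=\lst{l,r,a,q}$ represents a configuration. Then $v[0]=q$, $v[1]=a$, $v[2]=r$, and $v[3]=l$. If $\delta(q,a)$ is undefined, no guard holds and $F_P(v)$ is undefined. If $\delta(q,a)=(q',a',1)$, then
\[
F_P(v)=\lst{\cons(l,a'),\tail(r),\head(r),q'}.
\]
By (\ref{Eq:Stack}), this list represents the configuration with state $q'$, scanned symbol $r[0]$, left half $a',l[0],l[1],\ldots$, and right half $r[1],r[2],\ldots$, which is the successor configuration. The case $d=-1$ is the same with left and right exchanged.

The initial configuration for a word $w=a_1\ldots a_k$ is represented by $v_w=\lst{\nil,\lst{a_k,\ldots,a_1},\nil,q_0}$. So $M$ halts on $w$ iff the orbit of $v_w$ is finite. By Lemma~\ref{Lem:Iteration}, this holds iff $\lst{m_0,\lst{\setf(v_w)}}$ has a terminating chase sequence wrt $\bt_P$. \qed
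\end{proof}

This completes the proof of the theorem of \cite{MP20}. The simulation applies to any machine $M$, so it also gives the Turing completeness of document theories noted there.

\begin{remark}\label{Rem:Variants}
The construction adapts to other restrictions.
\begin{enumerate}
\item One can start from the empty model, as in \cite{MP20}. Take the queue $\lst{\setf(v_w),\lst{D,\nm{CreateDoc}}}$, whose first step creates document $\bar 1$.
\item A trigger need not write to its own field. Give $D$ a second field $f'$ and take two copies of each branch, the copy for $f$ writing to $f'$ and conversely.
\item Fields and triggers can be replaced by one transaction $\nm{step}$ and one filter, which returns the list $L$ of IDs of all documents of form $D$. For each rule $(\varphi,t)$ above, give $\nm{ExecTrans}$ a $(D,\nm{step})$-branch with the guard $\varphi(\nm{params})$ that adds $\lst{t(\nm{params}),\nm{id},\nm{step}}$ to the queue for every $\nm{id}\in L$. This is a queue extension of the $\Rec$ kind in \cite[Sect.~3.3]{MP20}. Over a model with one document, a chase step replaces $\lst{v,\bar 1,\nm{step}}$ by $\lst{F_P(v),\bar 1,\nm{step}}$, or removes it if $F_P(v)$ is undefined. So the chase again follows the orbit.
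\end{enumerate}
\end{remark}

Theorem~\ref{Thm:Main} concerns a given input. To treat all inputs at once, we use Post's theorem \cite{Post}, which is as follows. For pairs $(y_1,z_1),\ldots,(y_n,z_n)$ of non-empty binary words and a sequence of indices $\sigma=i_1\ldots i_k$, put $y_\sigma=y_{i_1}\ldots y_{i_k}$ and $z_\sigma=z_{i_1}\ldots z_{i_k}$. Call $\sigma$ a \emph{solution} if it is non-empty and $y_\sigma=z_\sigma$. It is undecidable whether the given pairs have a solution.

\begin{theorem}[Single Rules and Termination on All Inputs]\label{Thm:AllInputs}
Given a single rule $P$, it is undecidable whether every input has a terminating chase sequence wrt $\bt_P$. It is also undecidable whether the fixed input $s_0=\lst{m_0,\lst{\setf(v_0)}}$, where $v_0=\lst{\lst{\nil,\nil}}$, has one.
\end{theorem}
\begin{proof}
Given the pairs $(y_i,z_i)$, write words as lists over $\{\bar 0,\bar 1\}$ and put $p_\sigma=\lst{y_\sigma,z_\sigma}$. For the empty sequence $\varepsilon$ we have $p_\varepsilon=\lst{\nil,\nil}$ and $v_0=\lst{p_\varepsilon}$. Let $Y=\head(x)[1]$ and $Z=\head(x)[0]$, and let $P$ be the rule with the guard $Y\neq Z\vee Y=\nil$ and the term
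\[
\conc(\lst{p_\varepsilon,c_1,\ldots,c_n},\ \tail(x)),\quad\text{where } c_i=\lst{\conc(Y,y_i),\conc(Z,z_i)}.
\]
Thus $F_P$ removes the last element of a list and adds new elements at the front, and $p_\varepsilon$ is always among them. If the last element is $p_\sigma$, then $F_P$ is undefined iff $\sigma$ is a solution, and otherwise $c_i=p_{\sigma i}$ for all $i$.

Suppose there is no solution. Then every list in the orbit of $v_0$ is a non-empty list of pairs $p_\sigma$, and $F_P$ is defined on it. By Lemma~\ref{Lem:Iteration}, $s_0$ has no terminating chase sequence.

Suppose there is a solution, and assume that some list has an infinite orbit. Along this orbit every element that appears eventually becomes the last one. The pair $p_\varepsilon$ appears after the first step. By induction on the length of $\sigma$, every $p_\sigma$ is the last element at some point. When $\sigma$ is a solution, $F_P$ is undefined at that point, a contradiction. Hence all orbits are finite.

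Now take any input. A chase step wrt $\bt_P$ either empties the queue, or removes its head, or changes the value $v$ in a $\nm{SetField}$-instruction at its head to $F_P(v)$. As all orbits are finite, the last case cannot occur infinitely many times in a row, so the queue eventually becomes empty. Thus a solution implies termination on every input, including $s_0$. Both claims follow from Post's theorem. \qed
\end{proof}

\section{Conclusions}

Undecidability of termination in document theories needs no interaction between documents. It comes from a single trigger that feeds a list of unbounded size back to its own field, without arithmetic, queries, or creation of documents. The only edge in the dependency graph of our theories $\bt_P$, in the sense of \cite{MP20}, is a loop at $(D,f)$. Mantsivoda and Ponomaryov show that the chase always terminates when this graph is acyclic, so one loop already separates guaranteed termination from undecidability. Their results on acyclic theories, including the complexity bounds, are neither used nor reproved here. It would be useful to identify syntactic conditions on such a loop under which termination is decidable.

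\end{document}
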